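\documentclass{amsart}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sums of Squares and Trivial Partition Instances]{A Short Proof that
Sums of Squares Fail\\ on Trivial Partition Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ahmadi and Hall showed that the sum of squares relaxation cannot refute the
partition instance $\{1,1,1,1,1\}$. Their proof comes down to the positive
semidefiniteness of a $21\times 21$ matrix, which is a special case of a
theorem of Grigoriev and Laurent. We give a proof that uses no matrix, no
eigenvectors, and no representation theory. Swapping two variables shows that
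a smallest counterexample to the required inequality would be a symmetric
polynomial, and for symmetric polynomials the inequality is immediate. The
argument takes less than a page and is the same in every dimension and degree.
It therefore also proves Grigoriev's general positivity lemma, and shows that
the multiplier needed to refute an instance of $n$ ones has degree at least
$n-3$.
\end{abstract}

\maketitle

\section{Introduction}

A sum of squares (sos) decomposition is a certificate of nonnegativity that
can be searched for by semidefinite programming. Such certificates are
effective on many problems of discrete optimization, but they can miss very
simple parity arguments. In their paper on sum of squares basis pursuit, Ahmadi
and Hall exhibit this failure on the task of showing that five ones cannot be
divided into two groups of equal sum.

\begin{theorem}[{\cite[Proposition 5.5]{AH}}]\label{thm:main}
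There is no $\epsilon>0$ for which
\[
\sum_{i=1}^5(x_i^2-1)^2+\Big(\sum_{i=1}^5x_i\Big)^2-\epsilon
\]
is a sum of squares of real polynomials.
\end{theorem}

With $\epsilon=0$, this quartic is a sum of squares and has no real zero. The
theorem therefore places a strictly positive polynomial on the boundary of the
sos cone.

The proof in \cite{AH} uses a separating linear functional, and all of the
difficulty lies in showing that this functional is nonnegative on squares.
There, its $21\times21$ moment matrix is displayed and the verification of
positive semidefiniteness is omitted. The same functional had been studied in
all dimensions by Grigoriev~\cite{Gri} and Laurent~\cite{Lau}, whose proofs of
positivity are spectral; Laurent's uses the Johnson scheme and hypergeometric
identities. Several other proofs are now available. Those of Blekherman,
Gouveia, and Pfeiffer~\cite{BGP} and of Kunisky and Moore~\cite{KM} decompose
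the functions on the hypercube into irreducible representations. Three more are
short once a structure theorem has been established. Kurpisz, Lepp\"anen, and
Mastrolilli rely on a description of the eigenvectors of
permutation-invariant moment matrices \cite[Section~6]{KLM}. Lee, Prakash,
de~Wolf, and Yuen rely on Blekherman's representation of symmetrized sums of
squares \cite[Appendices B and C]{LPWY}. Potechin relies on a reduction to
polynomials that are symmetric outside a small set of indices
\cite[Theorem~4.1]{Pot}. Our purpose is to show that one can do without both
the matrix and the structure theorems.

The idea can be seen on a small example. Average a polynomial over the points
of $\{\pm1\}^5$ with coordinate sum $t$, and extend the six values so obtained
to all real $t$ by interpolation. The quartic in Theorem~\ref{thm:main} becomes
$t^2-\epsilon$, which is negative at $t=0$. On the other hand,
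\[
(x_1+\cdots+x_5-1)^2\ \mapsto\ (t-1)^2,\qquad
(x_1-x_2)^2\ \mapsto\ \frac{25-t^2}{10},
\]
and both results are nonnegative at $t=0$. These two squares illustrate the
only two cases that we need to consider. The square of a symmetric polynomial
remains a square. The square of a polynomial that changes sign when $x_1$ and
$x_2$ are swapped is supported on the points with $x_1+x_2=0$, so it presents
the same problem with two fewer variables. Choosing a counterexample of least
norm disposes of all other polynomials.

\subsection{Organization of this paper}
Section~\ref{sec:prelim} defines the averaging operator.
Section~\ref{sec:swap} proves that it takes squares to polynomials that are
nonnegative around the origin. Section~\ref{sec:partition} deduces
Theorem~\ref{thm:main} and its analogue for higher order relaxations.
Section~\ref{sec:basis}, which is independent of the others, is a brief note on
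the strict improvement theorem of \cite{AH}.

\section{Preliminaries}\label{sec:prelim}

All polynomials have real coefficients. We write $\|q\|$ for the Euclidean norm
of the coefficient vector of a polynomial $q$, and we let $s=x_1+\cdots+x_n$.
The \emph{cube} $\{\pm1\}^n$ is divided into $n+1$ \emph{slices} according to
the value of $s$. (For $n=0$, the cube is a single point and $s=0$.) The
following construction is the symmetrization of Minsky and Papert~\cite{MP}.

\begin{definition}
For a polynomial $f$ in $n$ variables, $A_n[f]$ is the unique univariate
polynomial of degree at most $n$ whose value at each
$j\in\{-n,-n+2,\ldots,n\}$ is the average of $f$ over the slice $s=j$.
\end{definition}

The map $f\mapsto A_n[f]$ is linear, depends only on the values of $f$ on the
cube, and is unaffected by permuting the variables. By uniqueness of
interpolation,
\begin{equation}\label{eq:fix}
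A_n[P(s)]=P\quad\text{for every univariate $P$ of degree at most $n$.}
\end{equation}

We also use the standard fact that \emph{a symmetric polynomial of degree at
most $d$ agrees on the cube with $P(s)$ for some $P$ of degree at most $d$}.
Theorem~\ref{thm:main} needs this only for $d\le2$, where it is evident: the
symmetric quadratics are spanned by $1$, $s$, $s^2$, and $\sum_ix_i^2$, and the
last of these is constant on the cube. In general, a symmetric polynomial of
degree at most $d$ is a linear combination of products of power sums
$\sum_ix_i^k$, each product having degree at most $d$ \cite[Section~I.2]{Mac}.
On the cube, a power sum equals $s$ if $k$ is odd and $n$ if $k$ is even.

\section{Swapping two variables}\label{sec:swap}

The next statement is Grigoriev's positivity lemma~\cite{Gri}, in the form in
which it appears in \cite{KLM,LPWY}. We will apply it only at $t=0$, but the
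proof is no longer for other values of $t$.

\begin{lemma}\label{lem:pos}
Let $n$ and $d$ be integers with $0\le 2d\le n$, and let $q$ be a polynomial of
degree at most $d$ in $n$ variables. Then $A_n[q^2](t)\ge0$ for every real $t$
with $|t|\le n-2d+2$.
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$, the polynomial $A_n[q^2]$ is the constant
$q^2$. Let $d\ge1$, fix $t$ in the stated range, and put $B(q)=A_n[q^2](t)$.
This is a quadratic form on the polynomials of degree at most $d$. If it takes
a negative value, then the closed set $\{q\mid B(q)\le-1\}$ is nonempty, and we
may choose $q$ in this set with $\|q\|$ as small as possible. We claim that $q$
is symmetric.

Let $q'$ be obtained from $q$ by swapping $x_1$ and $x_2$, and put
$u=(q+q')/2$ and $v=(q-q')/2$. As the swap preserves $B$ and $\|\cdot\|$, the
parallelogram law gives
\begin{equation}\label{eq:split}
B(q)=B(u)+B(v),\qquad \|q\|^2=\|u\|^2+\|v\|^2.
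\end{equation}
The polynomial $v$ changes sign under the swap, so it is divisible by
$x_1-x_2$. Hence $w=v(1,-1,x_3,\ldots,x_n)$ has degree at most $d-1$. On the
cube, $v^2$ equals $0$ where $x_1=x_2$ and equals $w^2$ where $x_1\ne x_2$.

In the slice $s=j$, whose points have $k=(n+j)/2$ coordinates equal to $1$, the
proportion of points with $x_1\ne x_2$ is
\[
\frac{2k(n-k)}{n(n-1)}=\frac{n^2-j^2}{2n(n-1)}.
\]
This is zero if $j=\pm n$. Otherwise, as $x$ runs over these points,
$(x_3,\ldots,x_n)$ runs twice over the slice of $\{\pm1\}^{n-2}$ with the same
sum $j$. Consequently,
\begin{equation}\label{eq:rec}
A_n[v^2](y)=\frac{n^2-y^2}{2n(n-1)}\,A_{n-2}[w^2](y)
\end{equation}
holds at the $n+1$ points $y=-n,-n+2,\ldots,n$. Both sides have degree at most
$n$, so it holds for all $y$.

Now $|t|\le n$ and $|t|\le (n-2)-2(d-1)+2$, so \eqref{eq:rec} and the induction
hypothesis yield $B(v)\ge0$. By \eqref{eq:split} we have $B(u)\le-1$, and the
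minimality of $\|q\|$ then forces $v=0$. The same reasoning applies to any pair
of variables, which proves the claim.

Being symmetric, $q$ agrees on the cube with $P(s)$ for some $P$ of degree at
most $d$. Since $2d\le n$, equation \eqref{eq:fix} gives $B(q)=P(t)^2\ge0$, a
contradiction.
\end{proof}

\begin{remark}
Several ingredients of this proof have precedents. The functional
$f\mapsto A_n[f](t)$ is Grigoriev's, and its description by interpolation is
used in \cite{LRS,KLM,LPWY}. Products of the differences $x_i-x_j$ generate the
irreducible components in \cite{BGP,KM}, and products of quadratic factors like
the one in \eqref{eq:rec} occur in Blekherman's theorem
\cite[Theorem~2.4]{LPWY}. A recursion from $(n,d)$ to $(n-2,d-1)$ for the
eigenvalues of the moment matrix was observed in \cite{Lau} and proved
in~\cite{KM}. The splitting \eqref{eq:split} is the most basic case of symmetry
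reduction~\cite{GP}. The closest arguments are those of \cite{KLM}, which
exploits the action of permutations on eigenvectors, and of \cite{Pot}, which
conditions on some of the variables and concludes with a polynomial that is
symmetric in the rest. The step that we have not seen elsewhere is to combine
a single swap with a counterexample of least norm. It takes the place of the
structure theorems in these works.
\end{remark}

\section{Partition}\label{sec:partition}

To a list $a=\{a_1,\ldots,a_n\}$ of positive integers, one associates the
quartic
\[
p_a(x)=\sum_i(x_i^2-1)^2+\Big(\sum_ia_ix_i\Big)^2,
\]
whose real zeros encode the ways of dividing the list into two groups of equal
sum. Following \cite{AH}, the instance $a$ is \emph{sos-refutable} if
$p_a-\epsilon$ is sos for some $\epsilon>0$. Thus Theorem~\ref{thm:main} says
that $a=\{1,1,1,1,1\}$ is not sos-refutable.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
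Suppose that $p_a-\epsilon=\sum_iq_i^2$. Each $q_i$ has degree at most $2$,
because the forms of highest degree in a sum of squares cannot cancel. On the
cube, $p_a-\epsilon$ equals $s^2-\epsilon$. By \eqref{eq:fix} and
Lemma~\ref{lem:pos},
\[
-\epsilon=A_5[p_a-\epsilon](0)=\sum_iA_5[q_i^2](0)\ge0.\qedhere
\]
\end{proof}

\begin{remark}
The proof is complete at this point, but a reader who prefers an explicit
certificate can confirm the case $(n,d,t)=(5,2,0)$ of the lemma independently.
The functional $L(f)=A_5[f](0)$ vanishes on monomials of odd degree. Since
\[
A_5[x_1x_2](t)=\frac{t^2-5}{20},\qquad
A_5[x_1x_2x_3x_4](t)=\frac{t^4-22t^2+45}{120},
\]
it takes the values $-\frac14$ and $\frac38$ on squarefree monomials of degrees
$2$ and $4$. These are the entries of the matrix in \cite{AH}. On the cube, any
quadratic can be written as $q=c+\sum_ic_ix_i+\sum_{i<j}c_{ij}x_ix_j$. With the
convention $c_{ji}=c_{ij}$, we have
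\begin{align*}
L(q^2)={}&\Big(c-\frac14\sum_{i<j}c_{ij}\Big)^2+\frac14\sum_{i<j}(c_i-c_j)^2\\
&+\frac5{32}\sum_{ijkl}(c_{ij}-c_{jk}+c_{kl}-c_{li})^2,
\end{align*}
where the last sum is over the fifteen $4$-cycles of the complete graph $K_5$.
The terms involving $c$ or the $c_i$ match by inspection. For the others, note
that an edge lies in six $4$-cycles and that any two distinct edges lie
together in two, with opposite signs if they meet and equal signs if they do
not. The identity thus amounts to $\frac1{16}+\frac{30}{32}=1$,
$\frac1{16}-\frac{10}{32}=-\frac14$, and $\frac1{16}+\frac{10}{32}=\frac38$.
\end{remark}

\subsection{Longer instances and higher order relaxations}

Ahmadi and Hall call an instance \emph{$r$-sos-refutable} if
$(p_a-\epsilon)(1+\sum_ix_i^2)^r$ is sos for some $\epsilon>0$. Their Open
Problem~2 asks whether the least such $r$ for an instance of $n$ ones, with $n$
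odd, must grow with $n$. The answer is yes. It is implicit in the results of
Grigoriev and Laurent, and it requires no change to the proof above.

\begin{corollary}\label{cor:r}
Let $n\ge5$ be odd and let $r\ge0$ be an integer. If the instance consisting of
$n$ ones is $r$-sos-refutable, then $r\ge(n-3)/2$. In particular, this instance
is not sos-refutable.
\end{corollary}

\begin{proof}
Suppose that $f=(p_a-\epsilon)(1+\sum_ix_i^2)^r$ is sos, with $\epsilon>0$ and
$r\le(n-5)/2$. The polynomials being squared have degree at most $r+2\le n/2$,
so $A_n[f](0)\ge0$ by Lemma~\ref{lem:pos}. But $f$ equals
$(n+1)^r(s^2-\epsilon)$ on the cube, so $A_n[f](0)=-(n+1)^r\epsilon<0$.
\end{proof}

For $n=5$ and $n=7$, this bound matches the values $r=1$ and $r=2$ reported
in~\cite{AH}. The homogeneous relaxation of that paper is covered as well. It
replaces $p_a-\epsilon$ by a quartic form with the same values on the cube, and
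our proof uses only those values and the degree.

\section{Strict improvement in basis pursuit}\label{sec:basis}

For completeness, we also prove the result of \cite{AH} that concerns the basis
pursuit algorithm itself. Its original proof is already short. What follows is
a condensed form of the same idea, and we claim no novelty for it.

Let $\mathcal L$ be an affine space of symmetric matrices, let $\ell$ be a
linear objective, and let $SOS^*$ be the infimum of $\ell$ over the positive
semidefinite matrices in $\mathcal L$. Write $DD(U)$ for the set of matrices
$U^TQU$ with $Q$ symmetric and $Q_{ii}\ge\sum_{j\ne i}|Q_{ij}|$ for all $i$.
Step $k$ of the algorithm finds a minimizer $X_k$ of $\ell$ over
$\mathcal L\cap DD(U_k)$, with value $DSOS_k$, and then computes a Cholesky
factorization $X_k=U_{k+1}^TU_{k+1}$.

\begin{theorem}[{\cite[Theorem 3.1]{AH}}]
If $X_k$ is positive definite and $SOS^*<DSOS_k$, then $DSOS_{k+1}<DSOS_k$.
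\end{theorem}

\begin{proof}
The set $DD(I)$ is a neighborhood of $I$, and the invertible linear map
$Q\mapsto U_{k+1}^TQU_{k+1}$ carries it to $DD(U_{k+1})$, which is therefore a
neighborhood of $X_k$. Since $SOS^*<\ell(X_k)$, the linear function $\ell$ is
not constant on $\mathcal L$, and so it has no local minimum there. Hence some
point of $\mathcal L\cap DD(U_{k+1})$ has a smaller value than $X_k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AH}
A.~A. Ahmadi and G.~Hall, \emph{Sum of squares basis pursuit with linear and
second order cone programming}, arXiv:1510.01597, 2015.

\bibitem{BGP}
G.~Blekherman, J.~Gouveia, and J.~Pfeiffer, \emph{Sums of squares on the
hypercube}, Math. Z. \textbf{284} (2016), 41--54.

\bibitem{GP}
K.~Gatermann and P.~A. Parrilo, \emph{Symmetry groups, semidefinite programs,
and sums of squares}, J. Pure Appl. Algebra \textbf{192} (2004), 95--128.

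\bibitem{Gri}
D.~Grigoriev, \emph{Complexity of Positivstellensatz proofs for the knapsack},
Comput. Complexity \textbf{10} (2001), 139--154.

\bibitem{KM}
D.~Kunisky and C.~Moore, \emph{The spectrum of the Grigoriev--Laurent
pseudomoments}, arXiv:2203.05693, 2022.

\bibitem{KLM}
A.~Kurpisz, S.~Lepp\"anen, and M.~Mastrolilli, \emph{Sum-of-squares hierarchy
lower bounds for symmetric formulations}, Proceedings of IPCO, 2016;
arXiv:1407.1746.

\bibitem{Lau}
M.~Laurent, \emph{Lower bound for the number of iterations in semidefinite
hierarchies for the cut polytope}, Math. Oper. Res. \textbf{28} (2003),
871--883.

\bibitem{LRS}
J.~R. Lee, P.~Raghavendra, and D.~Steurer, \emph{Lower bounds on the size of
semidefinite programming relaxations}, Proceedings of STOC, 2015.

\bibitem{LPWY}
T.~Lee, A.~Prakash, R.~de~Wolf, and H.~Yuen, \emph{On the sum-of-squares degree
of symmetric quadratic functions}, Proceedings of CCC, 2016; arXiv:1601.02311.

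\bibitem{Mac}
I.~G. Macdonald, \emph{Symmetric functions and Hall polynomials}, second ed.,
Oxford University Press, 1995.

\bibitem{MP}
M.~Minsky and S.~Papert, \emph{Perceptrons}, MIT Press, 1969.

\bibitem{Pot}
A.~Potechin, \emph{Sum of squares lower bounds from symmetry and a good story},
Proceedings of ITCS, 2019; arXiv:1711.11469.

\end{thebibliography}

\end{document}
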